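\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\CC}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\TV}{TV}
\renewcommand{\Re}{\operatorname{Re}}

\title{\bf Signed Kaplan--Meier Weights Attain the Minimax Exponent for Many-Stage Treatment Regimes in Trials with a Mixing Latent State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted Kaplan--Meier estimators of survival under a dynamic treatment regime rely on patients who followed the regime at all earlier stages. Such patients become exponentially rare as stages accumulate. We determine the best possible rate when a latent Markov state gradually forgets its past. The setting is a trial with equal randomization among $K$ treatments, independent censoring and bounded cumulative hazard. A known norm $N$ on $\CC^K$ bounds the memory that each contrast of treatments passes on in one stage, and each single treatment is contracting. For every such norm, the minimax root mean squared error from $n$ patients is $n^{-\alpha+o(1)}$, uniformly over all horizons longer than a multiple of $\log n$. The exponent $\alpha$ is given by a one-stage formula, through complex interpolation between $N$ and $L^2$. A Kaplan--Meier estimator with signed weights attains it, and the same exponent governs the regret of learning angle-based regimes. If total variation mixing takes about $\tau$ stages and one treatment changes a transition by at most $1/\tau$, the optimal exponent has order $1/\log(K\tau)$. No Kaplan--Meier estimator with nonnegative predictable weights does better than order $1/(\tau\log K)$.
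\end{abstract}

\section{Introduction}\label{sec:1}

The management of a chronic disease involves a long series of choices among several treatments. A dynamic treatment regime (DTR) makes each choice from the patient's current information, and is often judged by the probability of surviving to a fixed time. Regression methods for censored outcomes were developed by \citet{gk} and \citet{cho}, and \citet{jiang} maximized a weighted Kaplan--Meier (KM) estimator. \citet{xue} extended the KM approach to any number of stages and treatments, using the angle-based rules of \citet{zl}. The Fisher consistency of such simultaneous methods was studied further by \citet{laha}.

Long-term management is the motivation of \citet{xue}, but it is also the hardest case for their weights. With $K$ equally likely treatments, a patient follows a given regime for $M$ stages with probability $K^{-M}$. Some assumption must therefore limit the influence of remote treatments. One can assume that the observed state is Markov \citep{mw}, or that future observations are informative enough about a latent state \citep{uehara}. Clinical records need not have either property.

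The closest earlier work is that of \citet{hw}, who assume mixing of a latent state and keep only the most recent importance weights. For a long-run mean reward, with mixing time $\tau$ and importance ratios at most $K$, their root mean squared error has exponent
\begin{equation}\label{hw}
\alpha_0=\frac1{2+\tau\log K}.
\end{equation}
They show that this is minimax given mixing and overlap alone. The exponent is very small when visits are frequent relative to the course of the disease. In that situation, however, one usually knows more than mixing. For example, a single dose may alter the dynamics only slightly. \citet{farias} use information of this kind, through Taylor expansions, for experiments in Markov systems. To our knowledge, its exact value for a latent process has not been determined, with or without censoring.

We describe such information by a norm $N$ on treatment contrasts, and we allow the norm to be arbitrary as long as each treatment is contracting. Throughout, randomization is uniform, censoring is independent and the cumulative hazard is bounded. There are three contributions.

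First, we find the minimax exponent $\alpha(N)$ for the survival probability of a regime. It is determined by an extremal problem for a single stage. The upper bound has a constant that is free of the number of stages, although conditioning on survival changes the latent distribution at every stage. The exponent \eqref{hw} is the special case in which $N$ is a multiple of the $\ell_1$ norm.

Second, we learn angle-based regimes with $d$ parameters with regret of order $\{d\log(nMK)/n\}^{\alpha'}$, for any $\alpha'<\alpha(N)$. A lower bound shows that no exponent above $\alpha(N)$ is possible.

Third, we evaluate $\alpha(N)$ for concrete classes, and show that in two of them KM estimators with nonnegative predictable weights cannot improve on \eqref{hw}. This covers truncated, clipped and logistic surrogate weights. For a slowly changing disease, signed weights reduce the exponent of the required sample size from order $\tau\log K$ to order $\log(K\tau)$.

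Several of our tools are classical. Complex interpolation is due to \citet{calderon}. The recovery of an analytic function from part of the boundary is Carleman's method \citep{aizenberg}, and related arguments were used for population recovery by \citet{ms} and \citet{psw}. Our lower bounds follow the modulus-of-continuity approach of \citet{dl}. Signed polynomial weights also appear in network experiments \citep{cortez}.

Section \ref{sec:2} sets up the model and Section \ref{sec:3} constructs the estimators. Section \ref{sec:4} states the general theorems. Section \ref{sec:5} covers implementation, Section \ref{sec:6} treats concrete classes, and Section \ref{sec:7} discusses limitations. The appendix contains all proofs.

\section{Background and notations}\label{sec:2}

There are $M$ stages and $K\ge2$ treatments, indexed by $\mathcal A=\{0,\dots,K-1\}$. A patient who is alive at stage $m$ has a latent state $Z_m$ in an arbitrary measurable space. The covariate $X_m$ is a function of $Z_m$. The treatment $A_m$ is uniform on $\mathcal A$ and independent of the past. The patient dies in stage $m$ with probability $\lambda_m(Z_m,A_m)$, and otherwise moves to $Z_{m+1}\sim P_m(Z_m,A_m,\cdot)$. The initial law, hazards and kernels are unknown.

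Let $T$ be the stage of death, with $T>M$ for survivors. Follow-up ends after a random stage $T_c$ that is independent of everything else, and $P(T_c\ge M)\ge c_0>0$. Put
\[
R_m=I(T\ge m,\,T_c\ge m),\qquad \Delta_m=I(T=m,\,T_c\ge m).
\]
For each of $n\ge2$ independent patients we observe $(X_m,A_m,\Delta_m)$ as long as $R_m=1$.

A regime $\D=(\D_1,\dots,\D_M)$ assigns $\D_m(X_m)$ at stage $m$. Its survival probability is
\[
S^{\D}=P^{\D}(T>M)=\prod_{m=1}^M(1-h_m),\qquad h_m=P^{\D}(T=m\mid T\ge m).
\]
We label treatments relative to the regime by $B_m=A_m-\D_m(X_m)\pmod K$, so that $B_m=0$ means agreement. After death we continue the labels by independent uniform draws. Then $B_1,\dots,B_M$ are independent and uniform.

Write $\lambda_{m,a}$ and $P_{m,a}$ for the hazard and the transition operator under label $a$. Define
\[
E_{m,a}f=\lambda_{m,a}\,P_{m,a}f,\qquad Q_{m,a}=P_{m,a}-E_{m,a}.
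\]
For $u\in\CC^K$ let $P_m[u]=\sum_au_aP_{m,a}$, and define $E_m[u]$ and $Q_m[u]$ in the same way. The contrast $u$ is represented in the trial by the weight $w_m(u)=Ku_{B_m}$, whose root mean square is
\[
\|u\|_{\rm w}=\Big(K\sum_a|u_a|^2\Big)^{1/2}.
\]
Let $e_0,\dots,e_{K-1}$ be the unit vectors, $\bar e$ their average, and $v=e_0-\bar e$. Then $w_m(\bar e)=1$, and $\omega_m=w_m(e_0)$ is the usual inverse probability weight.

A \emph{memory norm} is a norm $N$ on $\CC^K$ that is invariant under complex conjugation and satisfies
\[
\rho:=\max_aN(e_a)<1 .
\]
We put $\tau=1/\log(1/\rho)$. Informally, $N(u)$ bounds the dependence on the current state that survives one application of $P_m[u]$. Condition \ref{c1} makes this precise.

\section{Signed weighted Kaplan--Meier method}\label{sec:3}

\subsection{Survival function under a sequence of decision rules}

Let $\mathcal H$ be the set of $\CC^K$-valued functions that are bounded and continuous on the strip $0\le\Re\zeta\le1$ and analytic in its interior. For $0<\theta<1$ define
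\begin{equation}\label{phi}
\varphi(\theta)=\inf_{G\in\mathcal H:\ G(\theta)=e_0}\ \max\Big\{\sup_{\Re\zeta=0}N(G(\zeta)),\ \sup_{\Re\zeta=1}\|G(\zeta)\|_{\rm w}\Big\}.
\end{equation}
This is the complex interpolation norm of $e_0$. The exponent in our results is
\begin{equation}\label{alpha}
\boxed{\ \alpha(N)=\tfrac12\sup\{\theta\in(0,1):\varphi(\theta)\le1\}.\ }
\end{equation}
Scalar multiples of $e_0$ give $\varphi(\theta)\le\rho^{1-\theta}K^{\theta/2}$. Also $N(u)\ge c|u_0|$ for some $c>0$, and the three-lines theorem gives $\varphi(\theta)\ge c^{1-\theta}K^{\theta/2}$. Hence
\begin{equation}\label{range}
\alpha_0\le\alpha(N)<1/2 .
\end{equation}

A function $G$ in \eqref{phi} writes the inverse probability weight as an average of complex surrogate weights. When $\varphi(\theta)\le1$, long products of those on the right boundary have small variance, and long products of those on the left boundary have small expectation. We estimate the first part and discard the second.

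Fix a target exponent $0<\alpha'<\alpha(N)$. Choose $\theta>2\alpha'$ with $\varphi(\theta)\le1$, and then an integer $L$ with
\begin{equation}\label{tune}
\tau\log(7KL)/L\le\theta/2-\alpha'.
\end{equation}
Choose $G\in\mathcal H$ with $G(\theta)=e_0$ for which the maximum in \eqref{phi} is at most $2^{1/L}$. For a block $I$ of at most $L$ consecutive stages, put
\begin{equation}\label{block}
\Gamma_I(\zeta)=1+\sum_{j\in I}(\omega_j-1)\prod_{i\in I,\ i>j}w_i(G(\zeta)).
\end{equation}
The sum telescopes at $\zeta=\theta$, so $\Gamma_I(\theta)=\prod_{j\in I}\omega_j$. Moreover, $\Gamma_I(\zeta)$ has mean one for every $\zeta$. This prevents the selection caused by deaths from being amplified over many stages.

Let $k=\lceil\tau\log n\rceil$ and $m_0=\max(1,m-k)$. Split the stages $m_0,\dots,m-1$ into at most $q=\lceil k/L\rceil$ such blocks. Let $U_m(\zeta)$ be the product of $\Gamma_I(\zeta)$ over these blocks, with an empty product equal to one. Let $\nu_\theta$ be harmonic measure on the boundary of the strip, seen from $\theta$. It is a probability measure with mass $\theta$ on the right boundary. Our weights are
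\begin{equation}\label{weight}
W_m=\omega_mW_m',\qquad W_m'=\Re\int_{\Re\zeta=1}n^{(\zeta-\theta)/2}\,U_m(\zeta)\,\nu_\theta(d\zeta).
\end{equation}
They are real, may be negative, and are observed whenever $R_m=1$.

Take two disjoint subsamples of size $\lfloor n/2\rfloor$. Let $\bar\Delta_m$ be the average of $W_m\Delta_m$ over the first, and $\bar R_m$ the average of $W_mR_m$ over the second. With $\Lambda$ as in Condition \ref{c2} below and $\kappa=c_0e^{-2\Lambda}/2$, set
\begin{equation}\label{est}
\hat h_m=\frac{\bar\Delta_m}{\max(\kappa,\bar R_m)},\qquad
\hat S^{\D}=\text{the projection of }\prod_{m=1}^M(1-\hat h_m)\text{ onto }[0,1].
\end{equation}

\subsection{Multicategory dynamic treatment regimes}

Let $V_0,\dots,V_{K-1}$ be the vertices of a regular simplex centered at the origin of $\mathbb R^{K-1}$. We consider the class $\mathfrak D$ of angle-based regimes
\begin{equation}\label{angle}
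\D_m(x)=\operatorname*{argmax}_{a\in\mathcal A}\,\langle V_a,\Phi_m(x)\vartheta\rangle,\qquad\vartheta\in\mathbb R^d,
\end{equation}
where $\Phi_m(x)$ is a known $(K-1)\times d$ matrix and ties go to the smallest index. Coefficients may be shared across stages or specific to each stage.

The weights have heavy tails, so we use the median-of-means device \citep{lm}. Let $g$ be the smallest odd integer above $C_1d\log(nMK)$, for a large absolute constant $C_1$. Form $g$ disjoint groups of $\lfloor n/g\rfloor$ patients and compute \eqref{est} in each, with the group size in place of $n$. Let $\hat\D$ maximize the median of the $g$ estimates over $\mathfrak D$. If $g>n/2$, take any member of $\mathfrak D$.

\section{Theory}\label{sec:4}

Let $\osc(f)=\sup_{z,z'}|f(z)-f(z')|$. For $1\le m\le M+1$, let $\F_m$ be a complex vector space of bounded measurable functions of $Z_m$ that contains the constants. Give it a seminorm with $|1|_m=0$ and $\osc(f)\le|f|_m$, and put $\|f\|_m=\|f\|_\infty+|f|_m$. We require $P_{m,a}$ and $E_{m,a}$ to map $\F_{m+1}$ into $\F_m$.

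\begin{condition}\label{c1}
$|P_m[u]f|_m\le N(u)\,|f|_{m+1}$ for all $m\le M$, $u\in\CC^K$ and $f\in\F_{m+1}$.
\end{condition}

\begin{condition}\label{c2}
$\lambda_m\le1/2$ and $\|E_{m,a}f\|_m\le\beta_m\|f\|_{m+1}$ for all $m$, $a$ and $f$, where $\sum_m\beta_m\le\Lambda$.
\end{condition}

Let $\mathcal P(\D)$ be the set of models from Section \ref{sec:2} that satisfy both conditions for some spaces, seminorms and constants $\beta_m$. None of these has to be known. Only $N$, $\Lambda>0$ and $c_0$ enter the estimator.

The choice $|f|_m=\osc(f)$ corresponds to total variation mixing, and a Lipschitz seminorm corresponds to Wasserstein mixing. Taking $f=1$ in Condition \ref{c2} gives $\|\lambda_{m,a}\|_m\le\beta_m$, so the cumulative hazard is bounded. For the oscillation seminorm, the operator bound in Condition \ref{c2} always holds with $\beta_m=2\sup\lambda_m$.

Below, $C$ and $c$ are positive constants that depend only on $K$, $N$, $\Lambda$, $c_0$ and the exponent in the statement. They do not depend on $n$, $M$, $d$ or the state spaces.

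\begin{theorem}\label{t1}
Let $N$ be any memory norm, and let $0<\alpha'<\alpha(N)<\alpha''$.
\begin{itemize}
\item[(a)] For every $M$, every regime $\D$ and every model in $\mathcal P(\D)$, the estimator \eqref{est} satisfies
\[
\{E(\hat S^{\D}-S^{\D})^2\}^{1/2}\le Cn^{-\alpha'}.
\]
\item[(b)] Let $M\ge C\log n$, and let $\D$ always assign treatment $0$. Every estimator $\tilde S$ satisfies
\[
\sup_{\mathcal P(\D)}E|\tilde S-S^{\D}|\ge cn^{-\alpha''}.
\]
This holds even without censoring and with $\beta_m\le\Lambda/M$ for all $m$.
\end{itemize}
\end{theorem}

Thus the minimax rate for arbitrarily many stages is fixed by an extremal problem in $\CC^K$. The same exponent applies to learning. Let $\mathcal P(\mathfrak D)=\bigcap_{\D\in\mathfrak D}\mathcal P(\D)$.

\begin{theorem}\label{t2}
Let $N$ be any memory norm, and let $0<\alpha'<\alpha(N)<\alpha''$.
\begin{itemize}
\item[(a)] For every $M$ and every model in $\mathcal P(\mathfrak D)$,
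\[
\sup_{\D\in\mathfrak D}S^{\D}-ES^{\hat\D}\le C\Big\{\frac{d\log(nMK)}n\Big\}^{\alpha'}.
\]
\item[(b)] Suppose that $N$ is invariant under cyclic shifts of the coordinates. Let $\mathfrak D$ consist of the rules $\operatorname{argmax}_a\langle V_a,\Theta x\rangle$, with one matrix $\Theta\in\mathbb R^{(K-1)\times p}$ for all stages, so that $d=(K-1)p$. If $p\le n$ and $M\ge Cp\log n$, every estimator $\tilde\D$ with values in $\mathfrak D$ satisfies
\[
\sup_{\mathcal P(\mathfrak D)}\Big(\sup_{\D\in\mathfrak D}S^{\D}-ES^{\tilde\D}\Big)\ge c\,(d/n)^{\alpha''}.
\]
\end{itemize}
\end{theorem}

With shared coefficients, the number of stages enters the regret bound only through $\log M$.

\section{Implementation}\label{sec:5}

The quantities $\theta$, $L$ and $G$ are chosen once, before seeing the data. Formula \eqref{G2} below gives an explicit $G$ for one class. For a given regime, the calculation has three steps.

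\begin{enumerate}
\item (Labels) Compute $B_m$ for every observed patient and stage.
\item (Weights) In each block start from $y=0$, and update $y\leftarrow y\,w_j(G(\zeta))+\omega_j-1$ in increasing order of $j$. Then $\Gamma_I(\zeta)=1+y$. Multiply the blocks and evaluate \eqref{weight}. At $\zeta=1+it$, the density of $\nu_\theta$ is
\[
\frac{\sin\pi\theta}{2(\cosh\pi t+\cos\pi\theta)}.
\]
\item (Product limit) Form \eqref{est}.
\end{enumerate}

Each weight is a one-dimensional integral. Given $G(\zeta)$, its integrand takes $O(\log n)$ operations.

\section{Examples}\label{sec:6}

\textbf{Example 1}: Suppose that we know only that each treatment contracts by $\rho$. Then $N(u)=\rho\|u\|_1$. The two bounds before \eqref{range} coincide, with $c=\rho$, and $\alpha(N)=\alpha_0$. Theorem \ref{t1} then gives the exponent of \citet{hw} for censored survival.

\medskip\noindent
\textbf{Example 2}: Let $\rho_0,\delta>0$ with $\rho_0+\delta<1$. Let $N_{\rho_0,\delta}$ be the largest norm such that
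\[
N(\bar e)\le\rho_0,\qquad N(e_a-\bar e)\le\delta\quad(a\in\mathcal A).
\]
Here $\rho_0$ is the contraction rate under the trial's own randomization. The parameter $\delta$ limits how much the latent state modifies the effect of treatment on the transition. This norm has $\rho=\rho_0+\delta$.

\begin{theorem}\label{t3}
Let $s\in(0,1)$ be the solution of
\begin{equation}\label{moran}
\rho_0^{\,s}+(K-1)\Big(\frac\delta{K-1}\Big)^s=1.
\end{equation}
Then $\alpha(N_{\rho_0,\delta})=(1-s)/(2-s)$. This is strictly larger than $\alpha_0$ unless $\delta=(K-1)\rho_0$.
\end{theorem}

Take $K=3$, $\rho_0=0.85$ and $\delta=0.05$. Then $\alpha\approx0.188$, whereas $\alpha_0\approx0.080$. The sample size for accuracy $\eps$ grows roughly as $\eps^{-5.3}$ in place of $\eps^{-12.4}$. As $\delta\to0$, the exponent tends to $1/2$ for every $\rho_0<1$.

\medskip\noindent
\textbf{Example 3}: This class is defined by total variation alone. For $0<\gamma\le1/2$ and $0<\delta\le1/4$, let $\mathcal T(\gamma,\delta)$ contain the models with $\lambda_m\le1/2$, $\sum_m\sup\lambda_m\le\Lambda/2$ and
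\begin{align*}
\TV\{P_m(z,a,\cdot),P_m(z',a',\cdot)\}&\le1-\gamma,\\
\TV\{P_m(z,a,\cdot),P_m(z,a',\cdot)\}&\le\delta
\end{align*}
for all $m,z,z',a,a'$. For this class we put $\rho=1-\gamma$, and constants may depend on $\gamma$ and $\delta$.

\begin{theorem}\label{t4}
Let $\psi=\log(1+\gamma/\delta)/\log(K/\delta)$. Over $\mathcal T(\gamma,\delta)$, the upper bounds of Theorems \ref{t1} and \ref{t2} hold with $\alpha'=\psi/32$. Their lower bounds hold, with the supremum taken over $\mathcal T(\gamma,\delta)$, with $\alpha''=3\psi/2$.
\end{theorem}

These gains require negative weights. Consider any estimator
\begin{equation}\label{pos}
\tilde S=\prod_{m=1}^M\Big(1-\frac{\sum_iw_{im}\Delta_{im}}{\sum_iw_{im}R_{im}}\Big),\qquad w_{im}\ge0,
\end{equation}
with $0/0=0$. The weights must be predictable, meaning that they are functions of the data recorded for all patients before the outcomes of stage $m$. They are otherwise arbitrary. For a fixed regime, this includes both the indicator weights and the surrogate weights of \citet{xue}.

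\begin{theorem}\label{t5}
Let $\D$ always assign treatment $0$, and let $M\ge C\log n$. Every estimator \eqref{pos} has root mean squared error at least $cn^{-\alpha_0}$ for some model in $\mathcal T(\gamma,\delta)$. The same is true for the class of Example 2 when $\delta\le(K-1)\rho_0$.
\end{theorem}

When $\delta=\gamma\asymp1/\tau$, the optimal exponent therefore has order $1/\log(K\tau)$, while \eqref{pos} is limited to order $1/(\tau\log K)$.

\section{Discussion}\label{sec:7}

We have reduced the minimax exponent for long-horizon survival to a one-stage interpolation problem. The optimal procedure is still a weighted product-limit estimator. Its weights are mixtures of products of complex surrogates.

Our results determine exponents. They leave a factor $n^{o(1)}$ open, and the constants in the proofs are large. The lower bound for a general $N$ uses the freedom to choose the seminorm. For the total variation class, Theorem \ref{t4} locates the exponent only up to an absolute constant factor. We do not claim that the maximization over $\mathfrak D$ can be done efficiently.

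The conditions exclude a permanent frailty with a lasting effect on the hazard. Unknown $N$, observational treatment assignment and dependent censoring also remain to be studied.

\appendix
\section{Proofs}

We use two facts about complex interpolation in finite dimensions \citep[Corollary 4.5.2 and Lemma 4.3.2]{bl}. Write $\langle H,u\rangle=\sum_aH_au_a$. For a function $F$ on $\mathcal A^\ell$, let $\|F\|_2$ be its root mean square under the uniform law. For $\ell=1$ this is the dual of $\|\cdot\|_{\rm w}$.

\begin{itemize}
\item[(I1)] The dual of an interpolation norm is the interpolation norm of the duals. Thus, if $\varphi(\theta)>1$, there is $H\in\mathcal H$ with $|H_0(\theta)|>1$ such that $|\langle H(\zeta),u\rangle|\le N(u)$ on $\Re\zeta=0$ and $\|H(\zeta)\|_2\le1$ on $\Re\zeta=1$.
\item[(I2)] If $G\in\mathcal H$ and $G(\theta)=e_0$, then
\[
\log\varphi(\theta)\le\int_{\Re\zeta=0}\log N(G)\,d\nu_\theta+\int_{\Re\zeta=1}\log\|G\|_{\rm w}\,d\nu_\theta .
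\]
\end{itemize}

\subsection{Proof of Theorem \ref{t1}(a)}

Put $\eps=n^{-\alpha'}$. Let $\mu_jf=E\{I(T\ge j)f(Z_j)\}$ in the trial, and let $\mu_j^{\D}f$ be the same quantity under $\D$. Operator products are written in increasing order of stage.

\begin{lemma}\label{l1}
For every $m$, $EW_m^2\le Cn\eps^2$. For every real $f\in\F_m$,
\begin{equation}\label{bias}
\big|E\{W_m'I(T\ge m)f(Z_m)\}-\mu_{m_0}Q_{m_0,0}\cdots Q_{m-1,0}f\big|\le C\eps\|f\|_m .
\end{equation}
\end{lemma}

\begin{proof}
Since $q\le2+\tau\log n/L$, \eqref{tune} gives
\begin{equation}\label{growth}
(7KL)^q\le Cn^{\theta/2-\alpha'}.
\end{equation}

\emph{Right boundary.} The terms of \eqref{block} are orthogonal. Indeed, $\omega_j-1$ has mean zero, and $B_j$ appears neither in the constant term nor in a term with larger index. On $\Re\zeta=1$ this gives
\[
E|\Gamma_I(\zeta)|^2\le1+4L(K-1)\le4KL .
\]
The blocks and $\omega_m$ are independent. Minkowski's inequality and \eqref{growth} now give $EW_m^2\le Kn^{1-\theta}(4KL)^q\le Cn\eps^2$.

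\emph{Left boundary.} For any contrasts $u_j$, successive conditioning gives
\[
E\Big\{\prod_{j=m_0}^{m-1}w_j(u_j)\,I(T\ge m)f(Z_m)\Big\}=\mu_{m_0}Q_{m_0}[u_{m_0}]\cdots Q_{m-1}[u_{m-1}]f .
\]
Hence $\Psi(\zeta):=E\{U_m(\zeta)I(T\ge m)f(Z_m)\}$ equals $\mu_{m_0}\prod_I\mathsf Q_I(\zeta)f$, where
\[
\mathsf Q_I(\zeta)=\prod_{i\in I}Q_i[\bar e]+\sum_{j\in I}\Big(\prod_{i\in I,\,i<j}Q_i[\bar e]\Big)Q_j[v]\prod_{i\in I,\,i>j}Q_i[G(\zeta)].
\]
Let $\mathsf P_I(\zeta)$ be the same expression with $P$ in place of $Q$. Take $\Re\zeta=0$, and drop stage subscripts from the norms.

Each $P_{i,a}$ has operator norm at most one for $\|\cdot\|$, and so does $P_i[\bar e]$. For any $f$ in the domain of $\mathsf P_I$, Condition \ref{c1} shows that $f'=\prod_{i>j}P_i[G(\zeta)]f$ satisfies $|f'|\le2|f|$. The operator $P_j[v]$ is a difference of two Markov operators, and $N(v)\le2$. Therefore
\[
\|P_j[v]f'\|_\infty\le\osc(f')\le2|f|,\qquad|P_j[v]f'|\le4|f| .
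\]
It follows that $\|\mathsf P_I(\zeta)\|\le1+6L\le7L$.

Let $C_G=\max\{2,\sup_\zeta\|G(\zeta)\|_1\}$ and $\beta_I=\sum_{i\in I}\beta_i$. For each contrast $u$ above, $\|P_i[u]\|\le C_G$ and $\|E_i[u]\|\le C_G\beta_i$. Each of the at most $L+1$ products in $\mathsf Q_I$ therefore differs from its counterpart in $\mathsf P_I$ by at most $C_G^L(e^{\beta_I}-1)\le C_G^Le^\Lambda\beta_I$. Thus
\[
\|\mathsf Q_I(\zeta)\|\le7L\exp(C_G^Le^\Lambda\beta_I).
\]
Since $\sum_I\beta_I\le\Lambda$, we obtain $|\Psi(\zeta)|\le C(7L)^q\|f\|_m$ on $\Re\zeta=0$.

The function $n^{(\zeta-\theta)/2}\Psi(\zeta)$ is bounded, continuous on the strip and analytic inside. Its integral against $\nu_\theta$ is therefore $\Psi(\theta)=\mu_{m_0}Q_{m_0,0}\cdots Q_{m-1,0}f$. The left boundary contributes at most $Cn^{-\theta/2}(7L)^q\|f\|_m\le C\eps\|f\|_m$. Taking real parts proves \eqref{bias}.
\end{proof}

\emph{Denominators.} Let $r_m=E(W_mR_m)=P(T_c\ge m)E\{W_m'I(T\ge m)\}$. Under any assignment of treatments, survival has probability at least $\prod_j\{1-\min(\beta_j,1/2)\}\ge e^{-2\Lambda}$. So \eqref{bias} with $f=1$ gives $r_m\ge\kappa$ for all $m$, once $n$ exceeds a constant. Smaller $n$ are covered by increasing $C$.

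\emph{Bias.} We use forgetting for the process conditioned on survival, in the spirit of \citet{delmoral}. Let $f_m=\lambda_{m,0}-h_m$ and $f_j=Q_{j,0}f_{j+1}$ for $j<m$. Then $|f_m|_m\le\beta_m$ and $\mu_j^{\D}f_j=\mu_m^{\D}f_m=0$. A function with mean zero has supremum norm at most its oscillation, so $\|f_j\|_j\le2|f_j|_j$. Conditions \ref{c1} and \ref{c2} yield
\[
|f_j|_j\le(\rho+2\beta_j)|f_{j+1}|_{j+1}.
\]
If $m_0=m-k$, then $|\mu_{m_0}f_{m_0}|\le\rho^ke^{2\Lambda/\rho}\beta_m\le C\beta_m/n$. If $m_0=1$, then $\mu_1=\mu_1^{\D}$ and $\mu_1f_1=0$. Applying \eqref{bias} to $f_m$ gives
\begin{equation}\label{hb}
|E(W_m\Delta_m)-h_mr_m|\le C\beta_m\eps .
\end{equation}

\emph{Sampling error.} Put $\hat r_m=\max(\kappa,\bar R_m)$ and write
\[
\hat h_m-h_m=\frac{\bar\Delta_m-E\bar\Delta_m}{\hat r_m}+\frac{E\bar\Delta_m-h_m\hat r_m}{\hat r_m}.
\]
Lemma \ref{l1} and $r_m\ge\kappa$ give $E(\hat r_m-r_m)^2\le C\eps^2$. By \eqref{hb} and $h_m\le\beta_m$, the second term has $L^2$ norm at most $C\beta_m\eps$.

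For the first term, note that $E(W_m^2\Delta_m)\le\beta_mEW_m^2$. Also, each patient has at most one nonzero $\Delta_m$. Conditionally on the second subsample, the variable
\[
\sum_m\frac{W_m\Delta_m}{(1-h_m)\hat r_m}
\]
therefore has second moment at most $4\kappa^{-2}\sum_m\beta_mEW_m^2\le Cn\eps^2$. With $y_m=(\hat h_m-h_m)/(1-h_m)$, these bounds give
\[
E\Big(\sum_my_m\Big)^2\le C\eps^2,\qquad E\sum_my_m^2\le C\eps^2\sum_m(\beta_m+\beta_m^2)\le C\eps^2 .
\]

Finally, $\prod_m(1-\hat h_m)=S^{\D}\prod_m(1-y_m)$. Suppose that $|\sum y_m|\le1$ and $\sum y_m^2\le1/4$. The inequality $|\log(1-y)+y|\le y^2$ for $|y|\le1/2$ then gives
\[
|\hat S^{\D}-S^{\D}|\le3\Big(\Big|\sum_my_m\Big|+\sum_my_m^2\Big).
\]
The complementary event has probability at most $C\eps^2$, and the error never exceeds one. \qed

\subsection{Proof of Theorem \ref{t2}(a)}

The bound is trivial if $g>n/2$. Otherwise, Theorem \ref{t1}(a) gives $t\le C(g/n)^{\alpha'}$ such that, for each $\D$, the event $\mathcal E_{\D}=\{|\hat S^{\D}-S^{\D}|>t\}$ has probability at most $1/8$ in a single group.

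Fix the data of any $g$ groups. The estimates depend on $\vartheta$ only through the signs of at most $nMK^2$ linear forms. These have at most $(2nMK^2+1)^d$ sign patterns, counting zeros. For each pattern, the groups outside $\mathcal E_{\D}$ are those whose estimates lie in an interval, which leaves at most $(g+1)^2$ possibilities. The events $\mathcal E_{\D}$ thus have shatter coefficient at most $\Pi=(2nMK^2+1)^d(g+1)^2$.

We apply the Vapnik--Chervonenkis inequality \citep[Theorem 12.5]{dgl}, with the usual measurability conventions. It bounds the probability of a uniform deviation above $\eta$ by $8\Pi e^{-g\eta^2/32}$. For $\eta=1/4$ and $C_1$ large, this is at most $1/n$. Outside this event, each $\mathcal E_{\D}$ occurs in at most $3/8$ of the groups. Every median is then within $t$ of its target, so the expected regret is at most $2t+1/n$. \qed

\subsection{Proofs of Theorems \ref{t1}(b) and \ref{t2}(b)}\label{sec:low}

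Identify a function $F$ on $\mathcal A^\ell$ with the multilinear form
\[
F[u_1,\dots,u_\ell]=\sum_{a\in\mathcal A^\ell}F(a)\prod_j(u_j)_{a_j}.
\]
Let $\|F\|_N$ be the supremum of $|F[u_1,\dots,u_\ell]|$ over $N(u_1),\dots,N(u_\ell)\le1$. Then $\|F\|_\infty\le\|F\|_N$. Both $\|\cdot\|_N$ and $\|\cdot\|_2$ are multiplicative under tensor products. Write $\mathbf 0=(0,\dots,0)$.

\begin{lemma}\label{l2}
Let $2\alpha(N)<\theta<1$. For each $t\in(0,1]$ there are $1\le\ell\le C\log(e/t)$ and a real function $F$ on $\mathcal A^\ell$ such that
\[
\|F\|_N\le1,\qquad\|F\|_2\le t,\qquad F(\mathbf 0)\ge ct^\theta .
\]
\end{lemma}

\begin{proof}
By \eqref{alpha}, $\varphi(\theta)>1$. Take $H$ from (I1). For real $x$ define
\[
F_x=\frac1{2\pi}\int_{\mathbb R}e^{x(\zeta-\theta)+(\zeta-\theta)^2}H(\zeta)^{\otimes\ell}\,dy,\qquad\zeta=r+iy .
\]
By Cauchy's theorem, this does not depend on $r\in[0,1]$. Since $e\sqrt\pi<2\pi$, the choices $r=0$ and $r=1$ give
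\[
\|F_x\|_N\le e^{-\theta x},\qquad\|F_x\|_2\le e^{(1-\theta)x}.
\]
In particular, $|F_x(\mathbf 0)|\le\min\{e^{-\theta x},K^{\ell/2}e^{(1-\theta)x}\}$, which is integrable. Fourier inversion with $r=\theta$ gives $\int F_x(\mathbf 0)\,dx=H_0(\theta)^\ell$. If $|F_x(\mathbf 0)|\le1$ for all $x$, then
\[
|H_0(\theta)|^\ell\le\frac1\theta+\frac{1+(\ell/2)\log K}{1-\theta}.
\]
This fails for some $\ell=\ell_0$, because $|H_0(\theta)|>1$. For this $\ell_0$ there is an $x$ with $|F_x(\mathbf 0)|>1$, and necessarily $x<0$.

Put $t_0=e^x<1$. Multiplying $e^{\theta x}F_x$ by a constant of modulus one gives $F^\circ$ with $\|F^\circ\|_N\le1$, $\|F^\circ\|_2\le t_0$ and $F^\circ(\mathbf 0)\ge t_0^\theta$. Let $j$ be the smallest positive integer with $t_0^j\le t$, and let $F=\Re\{(F^\circ)^{\otimes j}\}$. Taking real parts increases neither norm, since $N$ is invariant under conjugation. Finally, $F(\mathbf 0)\ge(t_0t)^\theta$ and $\ell=j\ell_0\le C\log(e/t)$.
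\end{proof}

\emph{Construction.} We treat both theorems together, with $p=1$ for Theorem \ref{t1}(b). Choose $\theta$ with $2\alpha(N)<\theta<\min(1,2\alpha'')$, and take $F$ from Lemma \ref{l2} with $t=(p/n)^{1/2}$. Put
\[
J=\Big\lfloor\frac M{p(\ell+1)}\Big\rfloor\ge1,\qquad b=\frac{\min(\Lambda,1)}{3M}.
\]
Divide the stages into $p$ periods, each consisting of $J$ cycles of $\ell+1$ stages. Any remaining stages have one latent state and no deaths. During period $i$ the covariate is the $i$th unit vector of $\mathbb R^p$. There is no censoring.

The latent state is the list of treatments received so far in the current cycle. Death is possible only at the last stage of a cycle, after which the list is emptied. For $\sigma\in\{-1,1\}^p$, the hazard at such a stage in period $i$ is
\begin{equation}\label{haz}
\lambda(z,a)=b\big\{1+\tfrac12\sigma_iI(a=0)F(z)\big\}\in[b/2,3b/2].
\end{equation}

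\emph{The conditions hold.} On functions of lists of a given length, use $|f|=2\inf_{c\in\CC}\|f-c\|_N$. This dominates the oscillation and vanishes on constants. Within a cycle, $P_m[u]$ evaluates the last argument of a multilinear form at $u$. So
\[
\Big\|P_m[u]f-c\sum_au_a\Big\|_N\le N(u)\|f-c\|_N .
\]
At the end of a cycle, $P_m[u]f$ is constant. This proves Condition \ref{c1} for the regime that always assigns $0$. The covariates are deterministic, so any other regime only shifts the coordinates of $u$. This does not change $N(u)$ in Theorem \ref{t2}(b).

At the end of a cycle, $E_{m,a}f$ is the hazard times the value of $f$ at the empty list. Its norm is at most $(3b/2+b)\|f\|$. Thus Condition \ref{c2} holds with $\beta_m=3b\le\Lambda/M$.

\emph{Testing.} The Kullback--Leibler divergence between Bernoulli laws with means $\lambda$ and $\lambda'$ is at most $(\lambda-\lambda')^2/\{\lambda'(1-\lambda')\}$. By the chain rule, two sample laws that differ in one sign $\sigma_i$ have divergence at most $4nJb\|F\|_2^2\le1$. Their total variation distance is at most $2^{-1/2}$.

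\emph{Separation.} Every regime has survival probability at least $3/4$. Also
\[
pJbF(\mathbf 0)\ge\frac{c\,(p/n)^{\theta/2}}{\log(en/p)}\ge c\,(p/n)^{\alpha''}.
\]
For $p=1$, the two values of $S^{\D}$ differ by at least $JbF(\mathbf 0)/2$. Le Cam's two-point bound proves Theorem \ref{t1}(b).

In Theorem \ref{t2}(b), a regime assigns a constant treatment $a_i$ in period $i$, and every choice of $(a_1,\dots,a_p)$ is available. Call period $i$ an error if $a_i=0$ and $\sigma_i=1$, or if $a_i\ne0$ and $\sigma_i=-1$. Each error lowers $\log S^{\D}$ by at least $JbF(\mathbf 0)/2$. Under a uniform prior on $\sigma$, the testing bound shows that each period is an error with probability at least $(1-2^{-1/2})/2$. The average regret is therefore at least $c\,pJbF(\mathbf 0)$. \qed

\subsection{Proof of Theorem \ref{t3}}

Put $y=\delta/(K-1)$, $\chi=1-s/2$ and $\theta=(1-s)/\chi$. Let
\begin{equation}\label{G2}
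G(\zeta)=\rho_0^{\,\chi(\zeta-\theta)}\,\bar e+y^{\chi(\zeta-\theta)}\,v .
\end{equation}
Then $G(\theta)=e_0$. On $\Re\zeta=0$ we have $N(G)\le\rho_0^s+(K-1)y^s=1$. The vectors $\bar e$ and $v$ are orthogonal, with squared norms $1$ and $K-1$ for $\|\cdot\|_{\rm w}$. Since $\chi(1-\theta)=s/2$, we have $\|G\|_{\rm w}^2=1$ on $\Re\zeta=1$. So $\varphi(\theta)\le1$.

For the converse, let $\xi(a)=KI(a=0)-1$ and
\begin{equation}\label{H2}
H_a(\zeta)=\rho_0^{\,1-\chi\zeta}+y^{1-\chi\zeta}\xi(a).
\end{equation}
On $\Re\zeta=0$ we have $|\langle H,\bar e\rangle|=\rho_0$ and $|\langle H,e_a-\bar e\rangle|\le\delta$. By maximality of $N$, $|\langle H,u\rangle|\le N(u)$ there. In particular, $\zeta=0$ shows that $N(e_0)=\rho_0+\delta$. On $\Re\zeta=1$ we have $\|H\|_2=1$.

Let $\theta'\in(\theta,1)$. Apply the three-lines theorem to $\langle H,G'\rangle$, for any $G'\in\mathcal H$ with $G'(\theta')=e_0$. Since $1-\chi\theta'<s$, this gives
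\[
\varphi(\theta')\ge\rho_0^{\,1-\chi\theta'}+(K-1)y^{1-\chi\theta'}>1 .
\]
Hence $\alpha=\theta/2=(1-s)/(2-s)$.

If $y\ne\rho_0$, strict concavity applied to \eqref{moran} gives $1<K(\rho/K)^s$. Thus $s<\log K/\log(K/\rho)$, which is equivalent to $\alpha>\alpha_0$. \qed

\subsection{Proof of Theorem \ref{t4}}

\emph{Upper bounds.} Let $N$ be the largest norm with $N(e_a)\le1-\gamma$ and $N(e_a-\bar e)\le2\delta$ for all $a$. For every regime and every model in $\mathcal T(\gamma,\delta)$, coupling gives
\[
\osc(P_{m,a}f)\le(1-\gamma)\osc(f),\qquad\osc(P_m[e_a-\bar e]f)\le2\delta\osc(f).
\]
So both conditions hold with the oscillation seminorm. It remains to show that $\alpha(N)>\psi/32$.

Put $r=\log(K/\delta)>2$ and $\theta=\log\{1+\gamma/(8\delta)\}/(2r)\le1/2$. Define
\[
\eta(\zeta)=e^{-r(\zeta-\theta)},\qquad G=e_0-(1-\eta)^2v=\bar e+\eta(2-\eta)v .
\]
On the left boundary, $\log N(G)\le-\gamma+2\delta|1-\eta|^2$. Since $\int\eta\,d\nu_\theta=1$,
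\[
\int|1-\eta|^2d\nu_\theta=\int|\eta|^2d\nu_\theta-1\le e^{2r\theta}-1 .
\]
On the right boundary, $|\eta|^2\le\delta/K$, so $\log\|G\|_{\rm w}\le9\delta/2$. Using (I2) and $\theta\le(e^{2r\theta}-1)/4$, we find
\[
\log\varphi(\theta)\le-\gamma/2+4\delta(e^{2r\theta}-1)=0 .
\]
Thus $\alpha(N)\ge\theta/2>\psi/32$, by strict concavity of the logarithm.

\emph{Lower bounds.} Let $\rho_0=1-\gamma-\delta$. Equation \eqref{moran} gives
\[
\delta\{(K-1)/\delta\}^{1-s}=1-\rho_0^s\le\gamma+\delta .
\]
Since $K/\delta\ge8$, it follows that $\alpha(N_{\rho_0,\delta})<1-s\le3\psi/2$. We show that the construction of Section \ref{sec:low} for this norm can be carried out inside $\mathcal T(\gamma,\delta)$.

Average $F$ over permutations of the nonzero treatments, separately in each coordinate. This preserves $F(\mathbf 0)$ and does not increase either norm. The result has the form
\[
F(a)=\sum_{I\subset\{1,\dots,\ell\}}c_I\,\delta^{|I|}\rho_0^{\,\ell-|I|}\prod_{j\in I}\frac{\xi(a_j)}{K-1}.
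\]
Evaluating the form at $u_j=v$ for $j\in I$, and at $u_j=\bar e$ otherwise, shows that $|c_I|\le1$.

Now change the latent chain. At each of the first $\ell$ stages of a cycle, it appends the treatment to the list with probability $\delta$, and appends a blank with probability $\rho_0$. With probability $\gamma$ it enters a null state, where it stays until the cycle ends. In \eqref{haz}, replace $F(z)$ by $c_I\prod_{j\in I}\{\xi(a_j)/(K-1)\}$, where $I$ is the set of nonblank positions. At the null state, replace it by zero.

This model belongs to $\mathcal T(\gamma,\delta)$. Given the treatments, the replacement has mean $F$, and the state is reset after each cycle. The law of the data and the survival probabilities are therefore those of Section \ref{sec:low}. \qed

\subsection{Proof of Theorem \ref{t5}}

Take constant covariates, no censoring, and $Z_m\in\{0,1\}$ with $Z_1=0$. Under treatment $0$, the state is kept with probability $\rho$ and is otherwise set to $0$. Under any other treatment, it is kept with probability $\rho_1$, set to $1$ with probability $\delta$, and otherwise set to $0$. Death occurs only at stage $M$, with probability $b(1+Z_M)$, where $b=\min(\Lambda,1)/4$. Thus $S^{\D}=1-b$.

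With $\rho_1=\rho-\delta$, this model belongs to $\mathcal T(\gamma,\delta)$. With $\rho_1=\rho_0-\delta/(K-1)\ge0$, it belongs to the class of Example 2 for the oscillation seminorm. Indeed, $P_m[u]f$ then equals $\langle H(0),u\rangle f$ plus a constant, with $H$ as in \eqref{H2}.

Let $j=\lceil\log n/\log(K/\rho^2)\rceil<M$. Call a patient matched if $A_{M-j}=\dots=A_{M-1}=0$. With probability at least $1/2$, at most $2nK^{-j}$ patients are matched. Condition on any treatment assignments for which this holds.

The weights at stage $M$ are now fixed. The deaths are independent, with probabilities in $[b,1/2]$. By considering the last nonzero treatment, we see that an unmatched patient has death probability at least $b+b\delta\rho^j$.

If all weights vanish, the error is $b$. Otherwise normalize them to sum to one. If unmatched patients carry at least half of the weight, the conditional bias has absolute value at least $b\delta\rho^j/2$. If they do not, the Cauchy--Schwarz inequality shows that the conditional variance is at least $bK^j/(16n)$. Both $\rho^{2j}$ and $K^j/n$ are at least $cn^{-2\alpha_0}$. \qed

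\end{document}
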